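# Tight bounds on the number of constraints for sparse non-negative matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Xin and Jaakkola solve a convex, trace regularized form of non-negative matrix completion by generating constraints, each of which contributes one non-negative factor. We determine how many constraints are needed when every row and column has at most $d$ observed entries. For the squared loss, $d\ge4$ and $r\ge d^{52}$, the best solution with $r$ factors has relative error $\Theta((\log d/\log r)^2)$ in the worst case over data, matrix size and regularization parameter. A small relative error $\varepsilon$ therefore takes $d^{\Theta(1/\sqrt\varepsilon)}$ optimally chosen constraints. A lower bound of order $1/\log^2 r$ persists with $d=4$, bounded data and strong regularization, on instances whose ordinary trace norm problem has the same optimal value and a rank two solution.

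## 1 Introduction

Trace norm regularization is a standard convex substitute for a rank constraint in collaborative filtering [2]. Xin and Jaakkola [1] solve the regularized problem by adding dual constraints one at a time, so that $r$ constraints give a prediction of rank at most $r$, and they prove an $O(1/r)$ error bound. They extend the method to non-negative factors through the completely positive cone. For this extension they prove no rate, but anticipate that a few constraints will suffice under strong regularization. We ask how small the error of the non-negative formulation can be after $r$ constraints, however they are selected.

With exact separation, conditional gradient methods achieve additive error $O(T^2/r)$, where $2T$ is the trace of an optimal solution (e.g., [3, 4]). On sparse data both $T$ and the objective can be proportional to the number of items $m$. The guarantee on the relative error is then $O(m/r)$, which says little until $r$ is comparable to $m$. Semidefinite programs admit rank reduction by Gaussian projection (e.g., [5]), but such projections destroy non-negativity. Embeddings that retain it are known when distances may be rescaled [6] or the vectors are sparse [7]. Neither condition holds here.

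Lower bounds face a different obstacle. Bounds on the non-negative rank [8] and the cp-rank (e.g., [9, 10]) concern fully specified matrices. In completion the missing entries are free (cf. [11]). With at most $d$ observations per row and column, any non-negative data can be fitted exactly by $2d^2$ non-negative factors. A larger lower bound must therefore come from the norm of the factors.

We prove matching bounds for such data. For the squared loss, $d\ge4$ and $r\ge d^{52}$, the worst-case relative error is $\Theta((\log d/\log r)^2)$. Thus the matrix size can be removed from the guarantee, but only at the price of a logarithmic rate. The upper bound holds for every non-negative loss and every regularization parameter $\lambda$. The matching lower bound uses a small $\lambda$. A second example, with $d=4$, gives $\Omega(1/\log^2r)$ when $\lambda$ is a quarter of a value at which the solution vanishes. It also shows that $O(T^2/r)$ is tight up to logarithmic factors.

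Several ingredients have precedents. Spreading a vector over many scales to make a shift of scale cheap is the idea behind entanglement embezzlement [12], and sine windows play the same role in sharp Alon–Boppana bounds [13]. Our sampling step is a form of Maurey's method [14], and hashing with non-linear pooling is applied to sparse non-negative vectors in [7]. The lower bounds follow a bounded potential through a layered graph, in the spirit of Regev's entropy argument for $\ell_1$ dimension reduction [15].

## 2 Trace regularization with non-negative factors

We observe entries $Y_{ij}\ge0$, $(i,j)\in D$, of an $n\times m$ matrix. Rows are users and columns are items. We call $D$ *$d$-sparse* if it has at most $d$ entries in every row and column. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. For matrices $U,V$ with rows $u_i,v_j$ and a common number of columns, let

$$T(U,V)=\tfrac12(\|U\|^2+\|V\|^2),\qquad J(U,V)=\sum_{(i,j)\in D}\mathrm{Loss}(Y_{ij}-\langle u_i,v_j\rangle)+\lambda T(U,V). \tag{1}$$

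Unless stated otherwise, $\mathrm{Loss}(z)=z^2/2$. Minimizing $J$ over all real factors is the trace norm problem [2]. Let $J_r^+$ be the infimum over non-negative factors with $r$ columns, and let $J^+=\inf_rJ_r^+$.

The completely positive program in [1, eq. (22)] has value $2J^+$, its variable being the Gram matrix of the rows of $U$ and $V$. After $r$ constraints, the primal solution in [1] is a non-negative combination of the outer products of the $r$ constraint vectors. It therefore has a non-negative factorization with $r$ columns. Conversely, the columns of any such factorization can serve as constraint vectors. So $J_r^+$ is the best value of $J$ that $r$ constraints can produce. We study

$$\Delta(d,r)=\sup\ \frac{J_r^+-J^+}{J^+}, \tag{2}$$

where the supremum is over all $n,m$, all $d$-sparse $D$, all non-negative data that are not identically zero, and all $\lambda>0$.

## 3 A reduction algorithm

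We transform a given factorization into one with few columns and the same predictions on $D$. The transformation first preserves the predictions approximately and then corrects them. We begin with the correction, which is used again in Section 4.

### 3.1 Restoring the observed entries

**Lemma 3.1.** *Let $D$ be $d$-sparse, let $Y\ge0$ on $D$, and let $U,V\ge0$ have $R$ columns. Put*
$$E_+=\sum_D(\langle u_i,v_j\rangle-Y_{ij})_+,\qquad E_-=\sum_D(Y_{ij}-\langle u_i,v_j\rangle)_+ .$$
*There are $U',V'\ge0$ with $R+2d^2$ columns such that $U'V'^T=Y$ on $D$ and*
$$T(U',V')\le T(U,V)+E_-+d\sqrt{2T(U,V)E_+}.$$

*Proof.* We first remove the excesses. Suppose $e_{ij}=\langle u_i,v_j\rangle-Y_{ij}>0$, and let $\theta=e_{ij}/\langle u_i,v_j\rangle\le1$. Define
$$a^{ij}_k=\theta u_{ik}\mathbf 1[u_{ik}\le v_{jk}],\qquad b^{ij}_k=\theta v_{jk}\mathbf 1[v_{jk}<u_{ik}].$$
Then $\langle u_i-a^{ij},v_j-b^{ij}\rangle=Y_{ij}$ and $\|a^{ij}\|^2+\|b^{ij}\|^2\le\theta^2\langle u_i,v_j\rangle\le e_{ij}$. Set $a^{ij}=b^{ij}=0$ for all other pairs.

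Subtract the coordinatewise maxima $a_i=\max_ja^{ij}$ and $b_j=\max_ib^{ij}$ from $u_i$ and $v_j$. The factors stay non-negative, $T$ does not increase, and no prediction on $D$ exceeds its target. Moreover $\sum_i\|a_i\|^2+\sum_j\|b_j\|^2\le E_+$. By Cauchy–Schwarz, the predictions on $D$ decrease in total by at most
$$\sum_D\big(\|a_i\|\|v_j\|+\|u_i\|\|b_j\|\big)\le\sqrt{dE_+}\sqrt{2dT(U,V)}.$$
The remaining deficits $f_{ij}\ge0$ thus sum to at most $E_-+d\sqrt{2T(U,V)E_+}$.

We fill them using a greedy strong edge coloring. Distinct entries $(i,j),(i',j')\in D$ conflict if $(i,j')\in D$ or $(i',j)\in D$. Each entry conflicts with fewer than $2d^2$ others, so $D$ splits into $2d^2$ conflict-free classes. For each class, append a column with value $\sqrt{f_{ij}}$ at user $i$ and at item $j$, for every $(i,j)$ in the class. This fills the deficits of the class and affects no other observed entry. The total increase in $T$ is $\sum_D f_{ij}$. ∎

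### 3.2 Reducing the number of factors

Sampling columns directly is problematic because one column may contain entries of very different magnitudes. We therefore split each column smoothly into pieces of bounded range before sampling.

**Theorem 3.2.** *Let $d,K\ge2$ be integers, let $r\ge d^{26K}$, and let $D$ be $d$-sparse. For any $U,V\ge0$ there are $U',V'\ge0$ with $r$ columns such that $U'V'^T=UV^T$ on $D$ and*
$$T(U',V')\le(1+57/K^2)\,T(U,V).$$
*Hence $J_r^+\le(1+57/K^2)J^+$ for every non-negative loss and every $\lambda>0$.*

*Proof.* Write $T=T(U,V)$. Zero rows are left at zero. Write every other row of $U$ or $V$ as $w_ax_a$, with $w_a>0$ and $\|x_a\|=1$, where $a$ ranges over users and items. We transform the unit vectors $x_a$ and restore the weights at the end. Sparsity gives
$$\sum_Dw_iw_j\le\tfrac12\sum_D(w_i^2+w_j^2)\le dT. \tag{3}$$

**Splitting by scale.** For $x_{ak}>0$, let $\ell(a,k)$ be the integer $\ell$ with $d^{-\ell-1}<x_{ak}\le d^{-\ell}$. Let $s_t=\sqrt{2/K}\sin(\pi t/K)$ for $1\le t<K$, and $s_t=0$ for other integers $t$. Put
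$$\kappa(h)=\sum_ts_ts_{t+h},\qquad \eta=1-\cos(\pi/K)\le\min\{1,\pi^2/(2K^2)\}.$$
Then $\kappa(0)=1$ and $\kappa(\pm1)=1-\eta$. Since $1-\kappa(h)$ is half the squared distance between $s$ and its shift by $h$, the triangle inequality gives $0\le1-\kappa(h)\le h^2\eta$.

Replace column $k$ by the following columns, for $t\in\mathbb Z$ and $\sigma=\pm1$. Zero entries remain zero, and zero columns are discarded.

* Column $(k,t)$ has entries $x_{ak}\,s_{\ell(a,k)-t}$.
* Column $(k,t,\sigma)$ has entries $\sqrt\eta\,x_{ak}$ at users with $\ell(a,k)=t$ and at items with $\ell(a,k)=t+\sigma$. It is zero elsewhere.

The new rows $y_a$ satisfy $\|y_a\|^2=1+2\eta\le3$. For a user $i$ and an item $j$, the term $x_{ik}x_{jk}$ of the inner product is multiplied by $\kappa(h)+\eta\mathbf 1[|h|=1]$, where $h=\ell(i,k)-\ell(j,k)$. This factor is exactly one for $|h|\le1$. For $|h|\ge2$ we have
$$x_{ik}x_{jk}\le d^{1-|h|}(x_{ik}^2+x_{jk}^2),\qquad h^2d^{1-|h|}\le \frac{9}{2d}.$$
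Summing over $k$ gives
$$0\le\langle x_i,x_j\rangle-\langle y_i,y_j\rangle\le9\eta/d. \tag{4}$$

Let $\tau_c$ be the largest entry in a new column $c$. The column involves at most $K$ consecutive scales, and the non-zero $s_t$ differ by a factor at most $K/2$. Every non-zero entry of the column is therefore at least $\tau_c/\Lambda$, where $\Lambda=d^{2K}$. In particular,
$$\sum_c\tau_cy_{ac}\le\Lambda\|y_a\|^2\le3\Lambda. \tag{5}$$

**Sampling.** Set $R=d^{11K+28}$ and $B=(R/\Lambda^2)^{2/3}$. Independently for each $c$, take a Poisson number of copies of column $c$, with mean $B\tau_c^2$. Divide each copy by $\tau_c\sqrt B$. The resulting rows $z_a$ satisfy $\mathbb E\|z_a\|^2=1+2\eta$ and
$$\mathbb E\langle z_i,z_j\rangle=\langle y_i,y_j\rangle,\qquad \mathrm{Var}\langle z_i,z_j\rangle=\sum_c\frac{y_{ic}^2y_{jc}^2}{B\tau_c^2}\le\frac3B .$$
The second factorial moment of a Poisson variable is its squared mean. Summing over ordered pairs of distinct copies and using (5), we get
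$$\mathbb E\sum_{e\ne e'}z_{ie}z_{je'}=B\Big(\sum_c\tau_cy_{ic}\Big)\Big(\sum_c\tau_cy_{jc}\Big)\le9B\Lambda^2 .$$

**Merging.** Assign the copies independently and uniformly to $R$ buckets. Let $\bar z_a\in\mathbb R_+^R$ list the Euclidean norms of the parts of $z_a$ in each bucket. Row norms are unchanged. By Cauchy–Schwarz, inner products do not decrease. Bounding Euclidean norms by sums shows that they increase by at most the sum of $z_{ie}z_{je'}$ over distinct copies in a common bucket. Hence
$$\mathbb E\big|\langle\bar z_i,\bar z_j\rangle-\langle y_i,y_j\rangle\big|\le\sqrt{\frac3B}+\frac{9B\Lambda^2}R\le11\Big(\frac{\Lambda^2}R\Big)^{1/3}\le\zeta:=\frac1{6d^3K^4}. \tag{6}$$
The last step uses $R/\Lambda^2=d^{7K+28}\ge2^{19}\,2^{7K}d^9\ge66^3K^{12}d^9$.

**Correction.** Apply Lemma 3.1 to the rows $w_a\bar z_a$ with target $UV^T$. Before the correction, the expected value of the regularizer is $(1+2\eta)T\le3T$. By (3), (4) and (6),
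$$\mathbb EE_+\le\zeta dT,\qquad \mathbb EE_-\le(9\eta+\zeta d)T.$$
One more application of Cauchy–Schwarz gives
$$\mathbb E\,T(U',V')\le\big(1+11\eta+\zeta d+d\sqrt{6\zeta d}\big)T\le(1+57/K^2)T.$$
Some outcome satisfies this bound. It has $R+2d^2\le d^{11K+29}\le d^{26K}$ columns, and we pad with zero columns. The loss term in (1) is unchanged, which gives the last claim. ∎

## 4 Instances that require many constraints

### 4.1 A layered network

Both examples are built on a butterfly network. Let $\Sigma$ be a finite alphabet. Let $M$ be a $\Sigma\times\Sigma$ matrix with $q$ non-zero entries in each row and column, all equal to $q^{-1/2}$. The nodes are the pairs $(\ell,a)$ with level $0\le\ell\le L$ and $a\in\Sigma^L$. Each level has $N=|\Sigma|^L$ nodes.

A *switch* at stage $\ell\in\{1,\dots,L\}$ is obtained by fixing all coordinates of $a$ except $a_\ell$. Its $|\Sigma|$ nodes at level $\ell-1$ are its *children*, and its $|\Sigma|$ nodes at level $\ell$ are its *parents*. Define
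$$A_\ell=I^{\otimes(\ell-1)}\otimes M\otimes I^{\otimes(L-\ell)},\qquad X_\ell=M^{\otimes\ell}\otimes I^{\otimes(L-\ell)} .$$
Assign row $a$ of $X_\ell$ to node $(\ell,a)$, and let $X$ collect all these rows. They are non-negative unit vectors. In each switch the children's rows are orthonormal. The parents' rows are $M$ times the children's rows, since $X_\ell=A_\ell X_{\ell-1}$.

The non-zero entries of $X_\ell$ shrink by a factor $\sqrt q$ at each stage. A unit vector with $r$ coordinates cannot have all its entries below $r^{-1/2}$, so a solution with few columns must deviate from this pattern. The next lemma measures the deviation. Write
$$\nu(V)^2=\sum_a(\|v_a\|-1)^2 .$$

**Lemma 4.1.** *Suppose $q^L\ge64r$. For any non-negative $N\times r$ matrices $V_0,\dots,V_L$ and $\tilde V_0,\dots,\tilde V_{L-1}$,*
$$\nu(V_0)+\nu(V_L)+\sum_{\ell=1}^L\Big(\|V_{\ell-1}-\tilde V_{\ell-1}\|+\|V_\ell-A_\ell\tilde V_{\ell-1}\|\Big)\ge\frac{\sqrt N}2 .$$

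*Proof.* For $\theta>0$, let $\phi_\theta(x)=x^2$ on $[0,\theta]$ and $\phi_\theta(x)=2\theta x-\theta^2$ for $x>\theta$. For $V\ge0$ put
$$H_\theta(V)=\Big(\sum_{a,k}\phi_\theta(V_{ak})\Big)^{1/2}.$$
The function $\sqrt{\phi_\theta}$ is 1-Lipschitz, so $|H_\theta(V)-H_\theta(V')|\le\|V-V'\|$.

The function $\phi_\theta$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Also $\phi_{\theta/\sqrt q}(x/\sqrt q)=\phi_\theta(x)/q$. Since $\sqrt qA_\ell$ is a 0/1 matrix with $q$ ones in each column,
$$H_{\theta/\sqrt q}(A_\ell V)\ge H_\theta(V)\qquad\text{for all }V\ge0 .$$
With $\theta_\ell=q^{-\ell/2}$, these two properties give
$$H_{\theta_{\ell-1}}(V_{\ell-1})-H_{\theta_\ell}(V_\ell)\le\|V_{\ell-1}-\tilde V_{\ell-1}\|+\|V_\ell-A_\ell\tilde V_{\ell-1}\|. \tag{7}$$

Every $V\ge0$ is at distance $\nu(V)$ from a non-negative matrix $\hat V$ with unit rows. Such a matrix has $H_1(\hat V)=\sqrt N$. Since $\phi_\theta(x)\le2\theta x$, it also has $H_{\theta_L}(\hat V)^2\le2\theta_LN\sqrt r\le N/4$. Therefore
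$$H_1(V_0)\ge\sqrt N-\nu(V_0),\qquad H_{\theta_L}(V_L)\le\sqrt N/2+\nu(V_L).$$
Summing (7) over $\ell$ proves the lemma. ∎

To control $\nu$ we use the inequality
$$(\|v\|-1)^2\le(\langle u,v\rangle-1)^2+\|u-v\|^2. \tag{8}$$
It follows by applying Cauchy–Schwarz to $\|v\|^2-1=(\langle u,v\rangle-1)-\langle u-v,v\rangle$ and using $1+\|v\|^2\le(1+\|v\|)^2$.

### 4.2 Strong regularization

**Theorem 4.2.** *For every $L\ge6$ there is a 4-sparse instance with $m=(L+1)2^L$ items, $(L+2)2^L$ users and observations in $(0,2)$, with the following properties under the squared loss.*

1. *For $\lambda\ge4$, the zero matrix is optimal.*
2. *For $\lambda=1$, the ordinary trace norm problem has value $J^+$ and an optimal solution of rank two.*
3. *For $\lambda=1$ and every $r\le2^{L-6}$,*
$$J_r^+-J^+\ge\frac{2^L}{48(L+2)}\ge\frac{J^+}{72(L+2)^2}.$$

*Proof.* **The instance.** Take $\Sigma=\{0,1\}$ and $q=2$, so all entries of $M$ equal $1/\sqrt2$. The items are the nodes of the network. Listing children before parents, put
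$$Z=\begin{pmatrix}I\\M\end{pmatrix},\qquad G=Z^TZ=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
We define $D$ together with a dual matrix $Q$ supported on $D$.

* Each switch has two users who rate its four items. Their block of $Q$ is $(2G)^{-1/2}Z^T$.
* Each item at level $0$ or $L$ has a private user who rates only that item. This entry of $Q$ is $1/\sqrt2$.

Every item lies in two switches, or lies in one switch and has a private user. Thus $D$ is 4-sparse, and
$$I-Q^TQ=\tfrac12\sum_s\Pi_s, \tag{9}$$
where $\Pi_s$ acts on the four items of switch $s$ as the orthogonal projection onto $(\operatorname{range}Z)^\perp$. In particular $Q^TQ\preceq I$ and $Q^TQX=X$.

Let $U^*=QX$ and $W^*=U^*X^T$, and set $Y=W^*+Q$ on $D$. On a switch, $U^*$ equals $(G/2)^{1/2}$ times the children's rows of $X$. The entries of $G^{1/2}$ are $(\sqrt3\pm1)/2$, so $U^*\ge0$.

The block of $Y$ on a switch is $2^{-1/2}(G^{1/2}+G^{-1/2})Z^T$. The middle factor has entries $2/\sqrt3\pm1$, and private ratings equal $\sqrt2$. So all observations lie in $(0,2)$.

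Each switch block of $Y$ has squared spectral norm 8. Hence $Y$, extended by zeros, has spectral norm at most 4. This gives $J(U,V)\ge J(0,0)+(\lambda-4)T(U,V)$, which is claim 1.

**The optimum.** Let $\lambda=1$. Expanding the squares shows that, for all real $U,V$,
$$J(U,V)=J^*+\tfrac12\sum_D(\langle u_i,v_j\rangle-W^*_{ij})^2+\tfrac12\|U-QV\|^2+\tfrac12\langle V,(I-Q^TQ)V\rangle, \tag{10}$$
where
$$J^*=\tfrac12\|Q\|^2+\langle Q,W^*\rangle=\tfrac12\|Q\|^2+m\le\tfrac32m .$$
The last three terms of (10) are non-negative and vanish at $(U^*,X)$. So $J^*$ is the optimal value both with and without sign constraints.

Now assign to node $(\ell,a)$ the unit vector in the plane with angle $\frac\pi4\sum_{t>\ell}(-1)^{a_t}$, and call the resulting matrix $V$. In each switch the children are orthonormal, and both parents equal their normalized sum. Thus $V$ has the same Gram matrix as $X$ on every switch. With $U=QV$, the last three terms of (10) vanish again. This is claim 2.

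**The gap.** Let $U,V\ge0$ have $r$ columns, and let $V_\ell$ be the part of $V$ at level $\ell$. The matrix $(-M\ \ I)$ annihilates $\operatorname{range}Z$ and has spectral norm $\sqrt3$. By (9), the last term of (10) is therefore at least
$$\tfrac1{12}\sum_\ell\|V_\ell-A_\ell V_{\ell-1}\|^2 .$$
A private user $u$ with item $v$ contributes
$$\tfrac14\big[(\langle\sqrt2u,v\rangle-1)^2+\|\sqrt2u-v\|^2\big]\ge\tfrac14(\|v\|-1)^2$$
to the two middle terms, by (8). Consequently
$$12\,(J(U,V)-J^*)\ge\nu(V_0)^2+\nu(V_L)^2+\sum_{\ell=1}^L\|V_\ell-A_\ell V_{\ell-1}\|^2\ge\frac N{4(L+2)}.$$
The last step is Lemma 4.1 with $\tilde V_\ell=V_\ell$, followed by Cauchy–Schwarz. Since $N=2^L$ and $J^*\le\frac32(L+1)N$, claim 3 follows. ∎

Here the optimal solution has $T=m$. At $r=2^{L-6}$ the additive error is thus $\Omega(T^2/(r\log^3m))$, for every way of selecting the constraints.

### 4.3 Dependence on the number of observations

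To gain a factor $\log^2d$, we make each stage shrink the entries by a power of $d$. We use the incidence matrix of an affine plane, whose zeros restrict the support of every non-negative factor.

**Theorem 4.3.** *Let $q$ be prime, $d\ge3q^2$ and $q^L\ge64(r+2d^2)$. Put $\varepsilon=1/(400(L+1)^2)$. There is a $d$-sparse instance with $n=m=(L+1)q^{2L}$ and observations in $[0,1]$ such that, under the squared loss,*
$$J_r^+\ge(1+\varepsilon)J^+\qquad\text{whenever }0<\lambda\le\varepsilon^4/(625d^5).$$

*Proof.* **The instance.** Take $\Sigma=\mathbb F_q^2$ and $M_{(a,b),(x,y)}=q^{-1/2}\mathbf 1[y=ax+b]$. Two distinct lines share at most one point, so every $2\times2$ submatrix of $M$ contains a zero.

Every node is both a user and an item. We observe $Y=XX^T$ on the diagonal and on all child–child, parent–child and child–parent pairs of every switch. The three blocks of a switch are $I$, $M$ and $M^T$. The instance is symmetric and $3q^2$-sparse. The pair $(X,X)$ fits it exactly with $T(X,X)=T_0:=(L+1)N$. Hence $J^+\le\lambda T_0$.

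**Exact fits.** Suppose $U,V\ge0$ have $r+2d^2$ columns and fit the data exactly. We show that
$$T(U,V)\ge(1+2\varepsilon)T_0. \tag{11}$$
Let $\delta_\ell=\|U_\ell-V_\ell\|$. The unit diagonal and (8) give
$$\|U_\ell\|^2+\|V_\ell\|^2=2N+\delta_\ell^2,\qquad \nu(V_\ell)\le\delta_\ell. \tag{12}$$

Fix a switch at stage $\ell$ and a column index. Let $\alpha$ be that column of $U$ on the parents. Let $\beta$ and $\beta'$ be that column of $V$ and of $U$, respectively, on the children.

By non-negativity, $\alpha_p\beta_c=0$ whenever $M_{pc}=0$. The supports of $\alpha$ and $\beta$ therefore select a submatrix of $M$ without zeros. It is empty or lies in a single row or column. Rows and columns of $M$ have unit norm, so $\alpha^TM\beta\le\|\alpha\|\|\beta\|$, and
$$\rho:=\|\alpha\|^2+\|\beta\|^2-2\alpha^TM\beta\ge(\|\alpha\|-\|\beta\|)^2. \tag{13}$$

Sum $\rho$ over all column indices and all $N/q^2$ switches of the stage. Exactness and $\|M\|^2=q^2$ show that the sum is
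$$S_\ell=\|U_\ell\|^2+\|V_{\ell-1}\|^2-2N .$$
Exchanging $U$ and $V$ gives $\|V_\ell\|^2+\|U_{\ell-1}\|^2-2N\ge0$. With (12), this yields $S_\ell\le\delta_{\ell-1}^2+\delta_\ell^2$.

We now define $\tilde V_{\ell-1}$ by replacing each $\beta$ with a vector $\tilde\beta$.

* If $\beta$ has at most one non-zero entry, put $\tilde\beta=\beta$. Then $\|M\beta\|=\|\beta\|$, so $\|\alpha-M\tilde\beta\|=\sqrt\rho$.
* Otherwise put $\tilde\beta=0$. The zeros of the child–child block force $\beta'=0$. Thus $\|\beta\|=\|\beta-\beta'\|$, and (13) gives $\|\alpha\|\le\|\beta-\beta'\|+\sqrt\rho$.

In both cases $\|\beta-\tilde\beta\|\le\|\beta-\beta'\|$ and $\|\alpha-M\tilde\beta\|\le\|\beta-\beta'\|+\sqrt\rho$. Taking Euclidean norms over switches and column indices,
$$\|V_{\ell-1}-\tilde V_{\ell-1}\|\le\delta_{\ell-1},\qquad \|V_\ell-A_\ell\tilde V_{\ell-1}\|\le\delta_\ell+\delta_{\ell-1}+\sqrt{S_\ell}\le2\delta_{\ell-1}+2\delta_\ell .$$
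Lemma 4.1 now gives $5\sum_\ell\delta_\ell\ge\sqrt N/2$. Therefore
$$T(U,V)-T_0=\tfrac12\sum_\ell\delta_\ell^2\ge\frac N{200(L+1)}=2\varepsilon T_0,$$
which is (11).

**Approximate fits.** Suppose $U,V\ge0$ have $r$ columns and $J(U,V)<(1+\varepsilon)\lambda T_0$. Then $T(U,V)<(1+\varepsilon)T_0\le2T_0$, and the squared residuals sum to at most $4\lambda T_0$. Since $|D|\le dT_0$,
$$E_++E_-\le2T_0\sqrt{d\lambda}\le\frac{2\varepsilon^2T_0}{25d^2}.$$
Lemma 3.1 produces an exact fit with $r+2d^2$ columns and
$$T(U',V')\le\Big(1+\varepsilon+\frac{2\varepsilon^2}{25d^2}+\frac{\sqrt8}5\varepsilon\Big)T_0<(1+2\varepsilon)T_0 .$$
This contradicts (11). Hence $J_r^+\ge(1+\varepsilon)\lambda T_0\ge(1+\varepsilon)J^+$. ∎

## 5 Constraints and accuracy

The reduction and the two examples together determine the worst case (2).

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $d\ge4$ and $r\ge d^{52}$,*
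$$c\Big(\frac{\log d}{\log r}\Big)^2\le\Delta(d,r)\le C\Big(\frac{\log d}{\log r}\Big)^2 .$$
*The lower bound holds on instances of size polynomial in $r$. For $\varepsilon$ below an absolute constant, the least $r$ with $\Delta(d,r)\le\varepsilon$ is $d^{\Theta(1/\sqrt\varepsilon)}$.*

*Proof.* For the upper bound, use Theorem 3.2 with $K=\lfloor\log r/(26\log d)\rfloor$. Then $K\ge2$ and $K\ge\log r/(52\log d)$.

For the lower bound with $4\le d<12$, use Theorem 4.2 with $L=\lceil\log_2r\rceil+6$.

For $d\ge12$, let $q$ be the largest prime with $3q^2\le d$. Bertrand's postulate gives $d<12q^2\le q^6$. Since $r^2\ge64(r+2d^2)$, Theorem 4.3 applies with $L=\lceil2\log r/\log q\rceil$. This choice has $L+1\le13\log r/\log d$ and $q^L\le r^3$, which gives both the lower bound and the size bound.

The last statement follows because $\Delta(d,r)$ is non-increasing in $r$. ∎

## 6 Discussion

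On data that are sparse in both rows and columns, the non-negative formulation of [1] has near-optimal solutions whose number of constraints does not depend on the matrix size. In the worst case that number is exponential in $1/\sqrt\varepsilon$. The lower bounds apply to all non-negative factorizations, so exact separation, full reoptimization and tightening of earlier constraints cannot overcome them. The upper bound compresses a given solution. It does not solve the convex problem, and it does not show that adding the most violated constraint attains this rate.

Sparsity on both sides is necessary. Take $m>2^r$ items. For each ordered pair of distinct items, add a user who rates the first 1 and the second 0. With $r$ non-negative factors two item vectors have the same support, so no exact fit exists. By compactness $J_r^+/\lambda\to\infty$ as $\lambda\to0$, while $J^+/\lambda$ stays bounded. Two observations per user therefore give no bound on the relative error.

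Two questions remain open. Theorem 5.1 does not cover $r<d^{52}$, and we have not optimized this exponent. We also do not know whether the factor $\log^2d$ is needed when the regularization is as strong as in Theorem 4.2.

## References

[1] Y. Xin and T. Jaakkola, *Primal-Dual methods for sparse constrained matrix completion*, AISTATS, 2012.

[2] N. Srebro, J. Rennie and T. Jaakkola, *Maximum-margin matrix factorization*, Advances in Neural Information Processing Systems 17, 2005.

[3] M. Jaggi, *Revisiting Frank-Wolfe: projection-free sparse convex optimization*, ICML, 2013.

[4] F. Bach, *Convex relaxations of structured matrix factorizations*, arXiv:1309.3117, 2013.

[5] A. M.-C. So, Y. Ye and J. Zhang, *A unified theorem on SDP rank reduction*, Mathematics of Operations Research, 2008.

[6] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii and S. Venkatasubramanian, *Sketching, embedding, and dimensionality reduction for information spaces*, arXiv:1503.05225, 2015.

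[7] S. Silwal, D. P. Woodruff and Q. Zhang, *Beyond worst-case dimensionality reduction for sparse vectors*, ICLR, 2025.

[8] H. Fawzi and P. A. Parrilo, *Lower bounds on nonnegative rank via nonnegative nuclear norms*, Mathematical Programming 153, 41–66, 2015.

[9] I. M. Bomze, W. Schachinger and R. Ullrich, *From seven to eleven: completely positive matrices with high cp-rank*, Linear Algebra and its Applications, 2014.

[10] Y. Lavi, *A linear gap for the maximal cp-rank*, arXiv:2610.02289, 2026.

[11] K. Kubjas and L. Metsälampi, *Geometry of low nonnegative rank matrix completion*, arXiv:2601.07658, 2026.

[12] W. van Dam and P. Hayden, *Universal entanglement transformations without communication*, Physical Review A, 2003.

[13] A. Nilli, *Tight estimates for eigenvalues of regular graphs*, Electronic Journal of Combinatorics, 2004.

[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.

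[15] O. Regev, *Entropy-based bounds on dimension reduction in $L_1$*, Israel Journal of Mathematics, 2013.
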